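# Near-Field Super-Resolution Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the far field, a half-wavelength linear array with $2L$ sensors determines any $L$ point sources, because its steering matrix is Vandermonde. We prove a counterpart for exact spherical waves. For every linear array, and all but finitely many wavenumbers in any bounded band, $L\,2^{O(\alpha(L)^{13})}$ sensors determine every scene of $L$ sources. Here $\alpha$ is the inverse Ackermann function. Range and angle are both continuous, the sensor positions are arbitrary, and no separation is assumed. The same sensors localize sources at separation $\Delta$ whenever the relative noise is below a constant times $\Delta^{2L-1}$, and this exponent is optimal. The uniqueness statement is false for the Fresnel approximation. The proof uses Ax's theorem and tropical geometry to convert a persistent ambiguity into ties on a lower envelope of algebraic curves.

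## 1. Introduction

### 1.1. How many sensors does a near-field scene need?

Two different scenes with $L$ sources give the same data only if at most $2L$ steering vectors are linearly dependent. Such a dependence defeats every algorithm at every noise level. Excluding it is therefore the first step in any theory of source localization.

For plane waves on a uniform array, the Vandermonde determinant does this. It is the reason that Prony's method and MUSIC need no separation on noiseless data. Its quantitative form governs resolution below the Rayleigh length [2, 9, 14].

Daei, Fodor and Skoglund [7] ask what a finite aperture can distinguish once the wavefronts are curved. They give a sufficient condition for total-variation (TV) recovery in the Fresnel approximation, with ranges on a finite grid, and evaluate it on two-source examples. Continuous range and the spherical kernel are left open there. We address the distinguishability question with both included, for every configuration of sources.

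### 1.2. Why curvature breaks the Vandermonde argument

A source at $(\xi,\eta)$ produces the phase
$$k\sqrt{(s-\xi)^2+\eta^2}$$
at the point $s$ of a linear aperture. The resulting samples do not form a geometric progression, even when the sensors are equally spaced.

If sensors are placed at random, each one adds a free parameter and dimension counting becomes available. A prescribed array has just one free parameter, the wavenumber $k$, while a scene has $4L$. The difficulty is to show that sources cannot follow a change of $k$ and keep an ambiguity alive. In the Fresnel model they can do exactly that (Section 2.5).

### 1.3. From ambiguities to lower envelopes

Suppose first that $m$ fixed sources, with distance functions $r_j(s)$, have dependent steering vectors for all $k$. Let $k$ tend to $i\infty$. The waves become decaying exponentials, and they can cancel at a sensor only if two of them are equally dominant there. Every sensor is then a tie point of a lower envelope $\min_j(r_j(s)+\gamma_j)$. There are at most $2m-2$ such points.

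When the sources move with $k$, this limit is not available. We replace it by an algebraic degeneration, whose existence follows from Ax's theorem on exponentials. The envelope now involves derivatives of the distance functions, and Davenport–Schinzel theory bounds its ties almost linearly.

### 1.4. Main recovery result

Fix any $N$ collinear sensors, and exclude a discrete set of wavenumbers. If $N$ exceeds an almost linear function of $m$, then any $m$ steering vectors $\mathbf a_k(x_j)$ are independent. On compact regions they also satisfy
$$\max_j\ |c_j|\prod_{i\ne j}|x_i-x_j|\ \le\ C\,\Big\|\sum_j c_j\mathbf a_k(x_j)\Big\|_2 .$$
This has the same form as Gautschi's bound for Vandermonde matrices [13].

### 1.5. Comparison with related work

Wax and Ziskind [20] reduced unique localization to linear independence of steering vectors. This property is hard to establish outside the far-field uniform array [22]. Already for plane waves on other linear arrays, finding the dependences is a problem in itself [16]. Identifiability counts for the exact near-field model, such as [21], take full column rank as a hypothesis. We know of no earlier theorem that establishes it for all source configurations on a prescribed array with an almost linear number of sensors.

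The convex recovery guarantees in [5, 6, 7] require separation or small interactions between sources. The lifted method of [8] treats continuous range computationally. Our conclusion is of a different kind: it concerns all sparse measures that fit the data, and makes no claim about the TV minimizer. Single-frequency reconstruction from Cauchy data, as in [11], uses measurements on a whole surface.

Binyamini, Kiro, Logunov, Novikov and Zakharov [4] bound the real zeros of sums of radicals, and of sums of terms $Pe^Q$. They use Wronskians that reduce to rational functions, which does not happen for the phases considered here.

Several ideas are borrowed. That one generic parameter can substitute for Schanuel's conjecture appears in Bays, Kirby and Wilkie [3]. Appendix A is in the spirit of the work of Zilber [23] and Gallinaro [12] on exponential sums with real exponents. The treatment of colliding sources adapts the similarity principle of Bers and Vekua [19].

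### 1.6. Contributions and organization

1. We prove uniqueness for all sparse spherical-wave scenes from an almost linear number of sensors (Theorem 2.1).
2. We prove a Vandermonde-type stability bound and obtain the optimal noise exponent $2L-1$ (Theorem 2.2 and Corollary 2.3).
3. We derive both from a bound on the number of sensors at which a multipole field can vanish (Theorem 3.1).

Section 2 states the model and the recovery theorems. Section 3 presents the estimates behind them, and Section 4 discusses limitations. The main proofs are in Appendices A–D.

**Notation and conventions.** A real subspace $H$ is *rational* if it has a basis of rational vectors. Its complexification is $H_{\mathbb C}$. Exponentials and products of vectors are taken entrywise.

We write $\mathbb K$ for the field of Hahn series $\sum_a c_a\tau^a$, with complex coefficients and well-ordered real support. It is algebraically closed, and $\operatorname{val}$ denotes the least exponent. If a nonempty finite sum of nonzero elements of $\mathbb K$ vanishes, the least valuation among its terms occurs at least twice.

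## 2. Models and main results

### 2.1. The spherical-wave model

The sensors lie at arbitrary points $s_1<\dots<s_N$ of a line. A source is described by its coordinate $\xi$ along the line and its distance $\eta$ from it. The source domain is therefore
$$\mathbb H=\{x=(\xi,\eta):\eta>0\},$$
and range and angle are polar coordinates on $\mathbb H$. Put
$$q_x(s)=(s-\xi)^2+\eta^2,\qquad r_x=\sqrt{q_x},\qquad G(x,s)=\frac{e^{ikr_x(s)}}{r_x(s)}.$$
The steering vector is $\mathbf a_k(x)=(G(x,s_n))_{n=1}^N$. A scene $\mu=\sum_jc_j\delta_{x_j}$, with complex amplitudes, produces the data
$$\mathcal F_k\mu=\sum_jc_j\mathbf a_k(x_j).$$

We also consider the *phase-only* vectors $(e^{ikr_x(s_n)})_n$. Up to conjugation and a unimodular factor, these are the spherical atoms of [7].

### 2.2. The sensor budget

Let $\lambda_\sigma(p)$ be the greatest length of a Davenport–Schinzel sequence of order $\sigma$ on at most $p$ symbols. Such a sequence has no two equal neighbors and no alternating subsequence $a,b,a,b,\dots$ of length $\sigma+2$. Define $\Phi(0)=0$ and
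$$\Phi(m)=m\,\beta(m),\qquad \beta(m)=4+\max_{1\le h\le m}\frac{\lambda_{28}(h+1)}{h}.\tag{2.1}$$
Both functions are nondecreasing. By Nivasch [17, Theorem 1.2], $\lambda_{28}(p)\le p\,2^{O(\alpha(p)^{13})}$. Hence
$$\Phi(m)\le m\,2^{O(\alpha(m)^{13})}=o(m\log^*m),$$
where $\log^*$ is the iterated logarithm.

### 2.3. Main exact recovery theorem

One exceptional set serves all sparsity levels and all source positions.

**Theorem 2.1.** *For any sensors $s_1<\dots<s_N$ there is a set $\mathcal E\subset(0,\infty)$, finite in every bounded interval, such that the following hold for every $k\in(0,\infty)\setminus\mathcal E$.*

1. *If $N>\Phi(m)$, the steering vectors of any $m$ distinct points of $\mathbb H$ are linearly independent.*
2. *If $N>\Phi(2L)$, then $\mathcal F_k$ is injective on the measures on $\mathbb H$ with at most $L$ atoms.*

*Both statements also hold for phase-only vectors.*

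At least $2L$ sensors are necessary for part 2. The theorem is therefore optimal up to the factor $\beta(2L)$.

Part 1 also applies to subspace methods. If $N>\Phi(L+1)$, the span of $L$ steering vectors contains no other steering vector. Noiseless MUSIC with a nonsingular source covariance then returns exactly the true sources.

### 2.4. Stability and the resolution limit

Independence degenerates as sources collide, but no faster than for a Vandermonde matrix.

**Theorem 2.2.** *Let $k\notin\mathcal E$, let $N>\Phi(m)$, and let $\mathcal K\subset\mathbb H$ be compact. There is a constant $C_0$, depending only on the sensors, $k$, $m$ and $\mathcal K$, such that*
$$\max_j\ |c_j|\prod_{i\neq j}|x_i-x_j|\ \le\ C_0\Big\|\sum_{j=1}^{p}c_j\mathbf a_k(x_j)\Big\|_2\tag{2.2}$$
*for all $p\le m$, all distinct $x_1,\dots,x_p\in\mathcal K$, and all $c\in\mathbb C^p$.*

Applied to the difference of two scenes, this controls every sparse fit to noisy data.

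**Corollary 2.3.** *Let $k\notin\mathcal E$, let $N>\Phi(2L)$, and let $\mathcal K\subset\mathbb H$ be compact. There is a constant $C$ with the following property. Let $\mu$ have $L$ atoms $x_j\in\mathcal K$, with amplitudes of modulus at least $c_{\min}>0$ and mutual distances at least $\Delta\in(0,1]$. Let $\hat\mu$ have at most $L$ atoms, all in $\mathcal K$, and suppose*
$$\|\mathcal F_k(\hat\mu-\mu)\|_2\le\epsilon\le c_{\min}\Delta^{2L-1}/C.$$
*Then $\hat\mu$ has exactly $L$ atoms, and they can be labeled so that*
$$|\hat x_j-x_j|\le \frac{C\epsilon}{c_{\min}\Delta^{2L-2}}.$$
*If $\mathcal K$ contains a line segment, the exponent $2L-1$ cannot be lowered.*

Thus the worst-case resolution is of order $(\epsilon/c_{\min})^{1/(2L-1)}$, in range as well as in angle. The exponent equals the far-field exponent [2, 14].

### 2.5. The Fresnel approximation

For a uniform array of spacing $d$, the Fresnel atom at range $R$ and angle $\theta$ is
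$$\exp\Big(ikdn\cos\theta-i\frac{kd^2n^2}{2R}\sin^2\theta\Big).$$
No choice of $\Phi$ makes Theorem 2.1 true for these atoms. The obstruction is a sampled form of the classical Talbot effect.

**Proposition 2.4.** *Let $L\ge2$ and $kd>\pi(1-1/L)$. There are two different scenes of $L$ unit sources whose Fresnel data agree for every $n\in\mathbb Z$.*

*Proof.* For $0\le j<L$, define $\theta_j\in(0,\pi)$ and $R_j>0$ by
$$kd\cos\theta_j=\frac{\pi(2j+1-L)}L,\qquad R_j=\frac{kd^2L^2\sin^2\theta_j}{4\pi}.$$
Put $S_n=\sum_je^{i\pi n(2j+1-L)/L}$. The scenes $\{(R_j,\theta_j)\}$ and $\{(R_j/2,\theta_j)\}$ have data $S_ne^{-2\pi in^2/L^2}$ and $S_ne^{-4\pi in^2/L^2}$. If $L\nmid n$, then $S_n=0$. If $L\mid n$, both quadratic factors equal one. ∎

This is a statement about the Fresnel model. For a long array, these sources lie outside the region where that model is accurate.

## 3. Zero bounds and cluster limits

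### 3.1. Multipole fields

Colliding sources produce multipoles, so we work with a class that contains them. For $\ell\ge1$ let
$$\mathcal A_\ell(x)=\Big\{\frac{P+Q\,r_x}{q_x^{\ell}}:\ P,Q\in\mathbb C[s],\ \deg P\le2\ell,\ \deg Q\le2\ell-1\Big\}.$$
These spaces increase with $\ell$, and $\mathcal A_1(x)$ contains $1$ and $1/r_x$. They have two further properties.

* **(A1)** If $(P,Q)\neq(0,0)$, the corresponding function has at most $4\ell$ real zeros. Indeed, each zero is a root of $P^2-Q^2q_x$. This polynomial is nonzero because $q_x$ is not a square in $\mathbb C(s)$.
* **(A2)** Every $x$-derivative of $G$ of order less than $\ell$ lies in $\mathcal A_\ell(x)e^{ikr_x}$. This follows by induction from $r'=q'r/(2q)$, where the prime denotes $\partial_\xi$ or $\partial_\eta$, and $q'$ has degree at most one in $s$.

A *field of weight $m$* is an expression
$$f(s)=\sum_{j=1}^pA_j(s)e^{ikr_{x_j}(s)},$$
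where $p\ge1$, the points $x_j\in\mathbb H$ are distinct, $0\ne A_j\in\mathcal A_{\ell_j}(x_j)$, and $\sum_j\ell_j=m$. The following estimate, proved in Appendix B, defines the set $\mathcal E$.

**Theorem 3.1.** *For any sensors $s_1<\dots<s_N$ there is a set $\mathcal E\subset(0,\infty)$, finite in every bounded interval, with the following property. For $k\notin\mathcal E$ and every $m$, each field of weight $m$ vanishes at no more than $\Phi(m)$ sensors.*

The exceptional set cannot be dropped from this theorem. For sources at $(\pm a,1)$, the field $e^{ikr_{x_1}}-e^{ikr_{x_2}}$ has about $2ka/\pi$ real zeros, and sensors can be placed on them.

### 3.2. Ties on a lower envelope

The first lemma is the usual Davenport–Schinzel argument, arranged so that tangencies are counted too.

**Lemma 3.2.** *Let $g_1,\dots,g_p$ be real-valued analytic functions on $\mathbb R$. Suppose each difference $g_a-g_b$, $a\ne b$, has at most $\sigma$ real zeros, counted with multiplicity. Then $\min_jg_j$ is attained by two or more indices at fewer than $\lambda_\sigma(p)$ points.*

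*Proof.* Let $t_1<\dots<t_n$ be such points, and take $t_0<t_1$. Choose a minimizing index $j_0$ at $t_0$. Successively choose a minimizing index $j_i\ne j_{i-1}$ at $t_i$.

Suppose the sequence $j_0,\dots,j_n$ contains an alternation of $a$ and $b$ of length $\sigma+2$. Then $g_a-g_b$ weakly alternates in sign at $\sigma+2$ points. Write $g_a-g_b=Pg$, where $g>0$ and $P$ is a nonzero polynomial of degree at most $\sigma$. The divided difference of $P$ at these points is zero, and all of its terms have the same weak sign. Hence $P$ vanishes at all $\sigma+2$ points, which is impossible. Therefore $n+1\le\lambda_\sigma(p)$. ∎

The next lemma is where spherical curvature enters: different sources have different branch points. We abbreviate $q_j=q_{x_j}$ and $r_j=r_{x_j}$.

**Lemma 3.3.** *Let $x_1\ne x_2$, and let $u_j=P_j/r_j^3$, where $P_1,P_2$ are nonzero real polynomials of degree at most four. For every real $\gamma$, each of $u_1-u_2-\gamma$ and $u_1-\gamma$ has at most $28$ real zeros, counted with multiplicity.*

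*Proof.* The product of the four functions $\pm u_1\pm u_2-\gamma$, multiplied by $q_1^6q_2^6$, equals
$$\big(P_1^2q_2^3+P_2^2q_1^3-\gamma^2q_1^3q_2^3\big)^2-4P_1^2P_2^2q_1^3q_2^3.$$
This polynomial has degree at most $28$. If it were zero, $q_1q_2$ would be a square in $\mathbb R(s)$. That is impossible, since $q_1$ and $q_2$ are distinct monic irreducibles. For $u_1-\gamma$, use the nonzero polynomial $P_1^2-\gamma^2q_1^3$. ∎

### 3.3. Fixed sources

When the sources do not depend on $k$, the envelope argument is short and gives a sharp count. This case covers any finite polar dictionary.

**Proposition 3.4.** *Fix distinct $x_1,\dots,x_m\in\mathbb H$, and let $N\ge2m-1$. Their steering vectors are independent for all but finitely many $k$ in every bounded interval. This can fail for $N=2m-2$.*

*Proof.* Each maximal minor is a finite sum $\sum_\rho C_\rho e^{ik\rho}$ over distinct real $\rho$, and so is entire in $k$. If the conclusion fails, all coefficients $C_\rho$ of all these minors vanish. The matrix $(\tau^{r_j(s_n)}/r_j(s_n))$ then has a nonzero null vector $c\in\mathbb K^m$. At every sensor, the minimum of $r_j+\operatorname{val}c_j$ over the indices with $c_j\neq0$ is attained at least twice.

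The product of the four functions $\pm r_a\pm r_b-\gamma$ is
$$(q_a-q_b)^2-2\gamma^2(q_a+q_b)+\gamma^4.$$
It has degree at most two, and it is nonzero for the same reason as in Lemma 3.3. Lemma 3.2 gives $N<\lambda_2(m)=2m-1$, a contradiction.

For sharpness, put the sources on the perpendicular bisector of a symmetric array of $2m-2$ sensors. The steering matrix then has at most $m-1$ distinct rows. ∎

### 3.4. Limits of colliding sources

To obtain stability, we need to know that $\ell$ colliding sources produce a multipole of weight $\ell$, whatever the relative rates of collision. This is proved in Appendix C.

**Proposition 3.5.** *Fix $k>0$ and $x_*\in\mathbb H$. For each $\nu$, let $x_1^\nu,\dots,x_\ell^\nu$ be distinct points and let $c^\nu\in\mathbb C^\ell\setminus\{0\}$. Suppose $x_j^\nu\to x_*$ for every $j$. Along a subsequence there are numbers $M_\nu>0$, a constant $C$, and a nonzero $A\in\mathcal A_\ell(x_*)$ such that*
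$$\max_j|c_j^\nu|\prod_{i\ne j}|x_i^\nu-x_j^\nu|\le CM_\nu\tag{3.1}$$
*and, for every real $s$,*
$$M_\nu^{-1}\sum_jc_j^\nu G(x_j^\nu,s)\longrightarrow A(s)e^{ikr_{x_*}(s)}.\tag{3.2}$$

## 4. Discussion

Outside a discrete set of wavenumbers, separation plays no role in near-field uniqueness. It enters through the noise level, with the same exponent as in the far field. Uniqueness also needs no half-wavelength spacing, since the sensors may be arbitrarily far apart.

The results have four limitations.

* The set $\mathcal E$ is not explicit. For a uniform array, the theorems cover every $kd\neq\pi$ sufficiently close to $\pi$. They do not decide the single value $kd=\pi$.
* The budget $\Phi$ is an asymptotic law with large constants; already $\Phi(1)=33$. We do not know whether the inverse Ackermann factor is necessary.
* The stability constants come from compactness. Their dependence on the array, the wavenumber, the region and $L$ is not estimated.
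* Corollary 2.3 applies to any sparse fit, but does not provide an efficient way to find one from a single snapshot.

Planar apertures need an additional idea. There the ties of an envelope lie on curves, and one curve can pass through many sensors.

## References

1. J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), 252–268.
2. D. Batenkov, G. Goldman, Y. Yomdin, *Super-resolution of near-colliding point sources*, arXiv:1904.09186.
3. M. Bays, J. Kirby, A. J. Wilkie, *A Schanuel property for exponentially transcendental powers*, Bull. London Math. Soc. 42 (2010).
4. G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, *Estimating the number of real zeros of linear combinations of radicals of polynomials*, arXiv:2609.02871.
5. L. Borcea, I. Kocyigit, *Resolution analysis of imaging with $\ell_1$ optimization*, arXiv:1507.00586.
6. E. Candès, C. Fernandez-Granda, *Towards a mathematical theory of super-resolution*, Comm. Pure Appl. Math. 67 (2014).
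7. S. Daei, G. Fodor, M. Skoglund, *A mathematical theory of near-field super-resolution*, arXiv:2609.31299.
8. S. Daei, G. Fodor, M. Skoglund, *Living off the grid: continuous range-angle super-resolution for near-field XL-MIMO*, arXiv:2604.10234.
9. D. Donoho, *Superresolution via sparsity constraints*, SIAM J. Math. Anal. 23 (1992).
10. L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
11. A. El Badia, T. Nara, *An inverse source problem for Helmholtz's equation from the Cauchy data with a single wave number*, Inverse Problems 27 (2011).
12. F. P. Gallinaro, *Exponential sums equations and tropical geometry*, arXiv:2203.13767.
13. W. Gautschi, *On inverses of Vandermonde and confluent Vandermonde matrices*, Numer. Math. 4 (1962).
14. P. Liu, H. Zhang, *A mathematical theory of computational resolution limit in one dimension*, arXiv:1912.05430.
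15. D. Maclagan, B. Sturmfels, *Introduction to Tropical Geometry*, AMS, 2015.
16. F. Matter, T. Fischer, M. Pesavento, M. E. Pfetsch, *Ambiguities in direction-of-arrival estimation with linear arrays*, arXiv:2110.10756.
17. G. Nivasch, *Improved bounds and new techniques for Davenport–Schinzel sequences and their generalizations*, arXiv:0807.0484.
18. B. Sturmfels, J. Tevelev, *Elimination theory for tropical varieties*, arXiv:0704.3471.
19. I. N. Vekua, *Generalized Analytic Functions*, Pergamon, 1962.
20. M. Wax, I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process. 37 (1989).
21. T. Wu et al., *Fundamental analysis of scalable fluid antenna systems: identifiability limits, information theory, and joint processing*, arXiv:2604.00408.
22. Z. Yang, J. Li, P. Stoica, L. Xie, *Sparse methods for direction-of-arrival estimation*, arXiv:1609.09596.
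23. B. Zilber, *Exponential sums equations and the Schanuel conjecture*, J. London Math. Soc. 65 (2002).

## Appendix A. Exponential curves and tropical varieties

This appendix shows that an algebraic set containing an exponential curve has $\mathbb K$-points whose valuations can be largely prescribed.

### A.1. Facts from tropical geometry

For an irreducible variety $V\subset(\mathbb C^*)^M$, put $\operatorname{Trop}V=\{\operatorname{val}z:z\in V(\mathbb K)\}$. We use two published results.

**(T1)** [15, Theorems 3.2.3 and 3.3.5] The set $\operatorname{Trop}V$ is the support of a finite rational polyhedral fan of pure dimension $\dim V$. Its maximal cones $\Gamma$ carry positive integer multiplicities $m_\Gamma$.

Let $\mathbf E_\Gamma$ be a matrix whose columns form a basis of the lattice $\mathbb Z^M\cap\operatorname{span}\Gamma$.

**(T2)** [18, Theorem 1.1] Let $\dim V=e$, and let $\mathbf B$ be an integer $e\times M$ matrix. Suppose its monomial map $V\to(\mathbb C^*)^e$ is dominant of degree $\delta$. Then, for $b\in\mathbb R^e$ outside a finite union of hyperplanes,
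$$\delta=\sum_{\Gamma:\ b\in\mathbf B\Gamma}m_\Gamma\,|\det(\mathbf B\mathbf E_\Gamma)|.$$

### A.2. Ax's theorem

Let $K$ be the field of germs of meromorphic functions of $t$ at a point, and let $\Omega_{K/\mathbb C}$ be its space of Kähler differentials. We need the following form of Ax's theorem [1], and recall his argument.

**Lemma A.1 (Ax).** *Let $y_1,\dots,y_d$, $d\geq 1$, be holomorphic germs that are $\mathbb Q$-linearly independent modulo constants, and put $z_i=e^{y_i}$. Then the forms $\omega_i=dz_i/z_i-dy_i$ are linearly independent over $K$. Moreover, $\operatorname{trdeg}_{\mathbb C}\mathbb C(y,z)\ge d+1$.*

*Proof.* The Lie derivative $\mathcal L(a\,db)=a'\,db+a\,d(b')$ satisfies $\mathcal L\omega_i=d(z_i'/z_i-y_i')=0$. Suppose there is a relation $\sum a_i\omega_i=0$. Take a shortest one, with one coefficient equal to $1$. Applying $\mathcal L$ shows that every $a_i$ is constant.

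Write $a_i=\sum_ln_{li}b_l$, with integers $n_{li}$ and $\mathbb Q$-independent complex numbers $b_l$. Put $v_l=\prod_iz_i^{n_{li}}$. Then
$$\sum_lb_l\,\frac{dv_l}{v_l}=d\Big(\sum_ia_iy_i\Big).$$
In characteristic zero this identity holds already over $\mathbb C(y,z)$. Take residues along the prime divisors of a smooth projective model of that field. This gives $\sum_lb_l\operatorname{ord}v_l=0$, so no $v_l$ has a zero or a pole. Each $v_l$ is therefore constant, which forces all $n_{li}=0$, a contradiction.

Finally, every $\omega_i$ annihilates the derivation $d/dt$, while $dy_1$ does not. This gives $d+1$ independent differentials of $\mathbb C(y,z)$. ∎

### A.3. Real projections of tropical varieties

The subspaces arising from source motion are generally irrational. We handle them by rational approximation, using (T2) to keep the approximate solutions bounded.

**Lemma A.2.** *Let $V\subset(\mathbb C^*)^M$ be irreducible, and let $\mathbf A$ be a real $e\times M$ matrix. If the $e$ forms $\sum_iA_{li}\,dz_i/z_i$ are linearly independent over $\mathbb C(V)$, then $\mathbf A(\operatorname{Trop}V)=\mathbb R^e$.*

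*Proof.* The case $e=0$ is trivial. Otherwise, choose a smooth point $z^\circ$ at which the forms are independent. Intersect $V$ with a general affine subspace of codimension $\dim V-e$ through $z^\circ$, and keep the component through $z^\circ$. This can only shrink $\operatorname{Trop}V$. We may thus assume that $\dim V=e$ and that $\mathbf A\log(z/z^\circ)$ is a local biholomorphism at $z^\circ$.

Choose integer matrices $\mathbf B_\nu$ with $\mathbf A_\nu:=\mathbf B_\nu/\nu\to\mathbf A$. For large $\nu$, the local maps $\mathbf A_\nu\log(z/z^\circ)$ all cover a fixed ball $\{|w|<2\rho\}\subset\mathbb C^e$.

Fix $|w|<\rho$. Consider the values $w+2\pi in/\nu$, where $n\in\mathbb Z^e$ and $2\pi|n|<\nu\rho$. They have distinct preimages in $V$, and the monomial map of $\mathbf B_\nu$ sends all of these to $(z^\circ)^{\mathbf B_\nu}e^{\nu w}$. As $w$ varies, these images fill an open set. The monomial map is therefore dominant, of degree at least $c\nu^e$, with $c>0$ independent of $\nu$.

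Take $b\in\mathbb R^e$ outside the countably many hyperplanes excluded by (T2) for these matrices. For each large $\nu$ there is a maximal cone $\Gamma$ with
$$b\in\mathbf A_\nu\Gamma,\qquad|\det(\mathbf A_\nu\mathbf E_\Gamma)|\ge c\Big/\sum_{\Gamma'}m_{\Gamma'}.$$
By Cramer's rule, the solutions $u_\nu\in\Gamma$ of $\mathbf A_\nu u_\nu=b$ form a bounded sequence. Any limit point $u$ lies in $\operatorname{Trop}V$ and satisfies $\mathbf Au=b$. Thus $\mathbf A(\operatorname{Trop}V)$ is dense. By (T1) it is a finite union of polyhedral cones, so it is also closed. ∎

### A.4. Valuations supplied by an exponential curve

Combining the two lemmas gives the statement needed in Appendix B.

**Proposition A.3.** *Let $V\subset(\mathbb C^*)^M$ be Zariski closed. Suppose $z^0e^{y(t)}\in V$, where $y$ is a nonconstant holomorphic germ with $y(0)=0$. Let $E_1$ be the smallest real subspace whose complexification contains the curve $y$. Let $H$ be the smallest rational subspace containing $E_1$. Let $E\subset E_1$ be a subspace of codimension at most one.*

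*Then for every $h\in H$ there is $z\in V(\mathbb K)$ with $\operatorname{val}z\in h+E$.*

*Proof.* A basis of $H\cap\mathbb Z^M$ identifies $z^0\exp(H_{\mathbb C})$ with a standard torus. We may therefore assume $H=\mathbb R^M$ and $z^0=(1,\dots,1)$. The components of $y$ are then $\mathbb Q$-independent modulo constants. Replace $V$ by the Zariski closure of the curve $z=e^y$. This closure is irreducible, with function field $\mathbb C(z)\subset K$.

Let $\mathbf A$ be a real matrix with independent rows and kernel $E$. By the codimension assumption, $\mathbf Ay=\theta\,b$ for some $\theta\in K$ and some constant vector $b$.

Suppose $a^T\mathbf A\,(dz/z)=0$ for a vector $a$ over $K$. Pairing with $d/dt$ gives $(a^Tb)\theta'=0$. Either $a^Tb=0$ or $\theta$ is constant, and in both cases $a^T\mathbf A\,dy=0$. Hence $a^T\mathbf A\,(dz/z-dy)=0$. Lemma A.1 gives $a^T\mathbf A=0$, so $a=0$.

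Lemma A.2 now provides $u\in\operatorname{Trop}V$ with $\mathbf Au=\mathbf Ah$. ∎

## Appendix B. Proof of the zero bound

Let $\mathcal E_m$ be the set of $k>0$ at which some field of some weight $m'\le m$ vanishes at more than $\Phi(m')$ sensors. Since $\Phi(m)\ge m$, these sets are constant for $m\ge N$. We prove by induction that each $\mathcal E_m$ is finite in every bounded interval, starting from $\mathcal E_0=\varnothing$. Theorem 3.1 then holds with $\mathcal E=\mathcal E_N$.

Assume the claim for $m-1$, and suppose that $\mathcal E_m\cap(0,\bar k]$ is infinite. Infinitely many of these wavenumbers share the same orders $\ell_1+\dots+\ell_p=m$ and the same set of more than $\Phi(m)$ sensors. Relabel that set as $s_1,\dots,s_N$. We derive a contradiction from $N>\Phi(m)$.

### B.1. An analytic family of ambiguities

For $r,z\in(\mathbb C^*)^{pN}$, let $\mathbf M(r,z)$ be the matrix with rows indexed by $n$ and with columns
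$$\big(z_{jn}\,s_n^a\,r_{jn}^{\,b-2\ell_j}\big)_{n=1}^N,\qquad1\le j\le p,\quad b\in\{0,1\},\quad0\le a\le2\ell_j-b.$$
A field that vanishes at all sensors gives a nonzero null vector of $\mathbf M$ at
$$r_{jn}=r_{x_j}(s_n),\qquad z_{jn}=e^{ikr_{jn}}.\tag{B.1}$$

Dividing the columns of source $j$ by $z_{j1}$ does not change the rank. The remaining phases $k(r_{jn}-r_{j1})$ are bounded in modulus by $\bar k(s_N-s_1)$. Consequently the set of $(k,x_1,\dots,x_p)$ with $0<k\le\bar k$, distinct $x_j\in\mathbb H$, and $\ker\mathbf M\neq0$ is definable in the o-minimal structure $\mathbb R_{\rm an}$.

We use three standard properties of this structure [10]:

* an infinite definable subset of $\mathbb R$ contains an interval;
* a definable surjection has a definable section;
* a definable function of one variable is analytic off a finite set.

They give an open interval $J\subset(0,\bar k)$ and an analytic map $x:J\to\mathbb H^p$ with distinct components, such that $\mathbf M(r(k),z(k))$ has a nonzero kernel for all $k\in J$. Here $r(k)$ and $z(k)$ are defined by (B.1).

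### B.2. An exponential curve at a fixed wavenumber

Let $X$ be the Zariski closure of the curve $(k,x(k),r(k))$ in $\mathbb C\times\mathbb C^{2p}\times(\mathbb C^*)^{pN}$. Let $Z\subset X\times(\mathbb C^*)^{pN}$ be the closure of $(k,x(k),r(k),z(k))$. Both are irreducible, since the curves are analytic. The variety $X$ is defined over $\mathbb R$, and $\mathbf M(r,z)$ has deficient column rank on all of $Z$.

Let $W\subset\mathbb R^{pN}$ be the smallest rational subspace containing all differences $kr(k)-k'r(k')$. Among the functions $ikr_{jn}(k)$ there are $\dim W$ that are $\mathbb Q$-independent modulo constants. Lemma A.1 gives
$$\dim Z\ge\dim W+1.\tag{B.2}$$
If $W=0$, this holds because $k$ is nonconstant.

Choose $k_0\in J$, and write $\mathbf p=(k_0,x(k_0),r^0)$ with $r^0=r(k_0)$, so that:

1. $k_0\notin\mathcal E_{m-1}$;
2. $\mathbf p$ is a smooth point of $X$;
3. for every rational subspace $H\subset\mathbb R^{pN}$, the map $\pi_H(k,x,r)=(k,\ r\bmod H_{\mathbb C})$ on $X$ has its generic rank at $\mathbf p$.

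Such a choice exists. The curve is analytic and Zariski dense in $X$, so it meets each proper subvariety at only countably many $k$. There are countably many conditions, and $\mathcal E_{m-1}$ is countable.

From now on $x_j$, $q_j$ and $r_j$ refer to the sources at $k_0$. Put $z^0=z(k_0)$ and
$$V=\{z:(\mathbf p,z)\in Z\}.$$
This fiber lies in the torus coset $z^0\exp(W_{\mathbb C})$. By (B.2) and the fiber dimension theorem,
$$\dim_{z^0}V\ge\dim W+1-\dim X.\tag{B.3}$$

Near $\mathbf p$, the real locus $X(\mathbb R)$ is a manifold of dimension $\dim X$. On its tangent space consider the differential of $kr$,
$$\iota(\dot k,\dot x,\dot r)=\dot k\,r^0+k_0\dot r\ \in W.$$
The identities $r_{jn}^2=q_{x_j}(s_n)$ hold on $X$. Hence the $j$th block of this vector consists of the values at the sensors of
$$\frac{\dot k\,q_j(s)+k_0\big(\dot\xi_j(\xi_j-s)+\dot\eta_j\eta_j\big)}{r_j(s)}.\tag{B.4}$$
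Since $N\ge3$ and $\eta_j>0$, this block vanishes only if $\dot k=0$ and $\dot x_j=0$. Thus $\iota$ is injective. Its image $U\subset W$ has dimension $\dim X$, and we regard $\dot k$ as a linear functional on $U$.

The map $y\mapsto z^0e^y$ is a local biholomorphism from $W_{\mathbb C}$ to the torus coset. By (B.3), the preimage of $V$ meets $U_{\mathbb C}$ in an analytic set of dimension at least one at the origin. So there is a nonconstant holomorphic germ $y$ with
$$y(0)=0,\qquad y(t)\in U_{\mathbb C},\qquad z^0e^{y(t)}\in V.$$
Let $E_1\subset U$ and $H$ be the subspaces attached to $y$ in Proposition A.3.

### B.3. Choice of the valuation

We need a valuation vector in which each source either stays fixed or has a nonzero block of the form required by Lemma 3.3.

**Lemma B.1.** *There are a nonempty set $I\subset\{1,\dots,p\}$ and a point $z\in V(\mathbb K)$ with the following properties.*

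* *For $j\notin I$, one has $z_{jn}=z^0_{jn}$ for all $n$.*
* *For $j\in I$, one has $\operatorname{val}z_{jn}=u_j(s_n)$ for all $n$, where $u_j=P_j/r_j^3$ and $P_j$ is a nonzero real polynomial of degree at most four.*

*Proof. Case 1: $\dot k$ is not identically zero on $E_1$.* Let $E$ be its kernel in $E_1$, and choose $h\in E_1$ with $\dot k(h)=1$. Apply Proposition A.3. By (B.4), each block of $\operatorname{val}z$ has the form $(q_j+l_j)/r_j$ with $\deg l_j\le1$. Take $I=\{1,\dots,p\}$ and $P_j=q_j(q_j+l_j)$.

*Case 2: $\dot k$ vanishes on $E_1$.* Let $I$ consist of those $j$ whose block is not identically zero on $E_1$. This set is nonempty. The curve $z^0e^{y(t)}$ lies in the closed set
$$V'=V\cap\{z_{jn}=z_{jn}^0\text{ for all }j\notin I\text{ and all }n\}.$$

A real vector space is not a finite union of proper subspaces. So some vector of $E_1$ has a nonzero $j$th block for every $j\in I$. Write it as $\iota(0,\dot x,\dot r)=k_0\dot r$. Then $\dot x_j\ne0$ for $j\in I$. Also $(0,\dot x,\dot r)\in\ker d\pi_H$, because $E_1\subset H$.

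By condition 3, $\pi_H$ has constant rank on $X(\mathbb R)$ near $\mathbf p$. Its level set through $\mathbf p$ therefore contains a smooth real curve with velocity $(0,\dot x,\dot r)$. Along this curve $r-r^0\in H$, so its acceleration at $\mathbf p$ satisfies $h:=\ddot r\in H$.

Differentiating $r_{jn}^2=q_{x_j}(s_n)$ twice shows that the $j$th block of $h$ consists of the values of
$$\frac{\ddot\xi_j(\xi_j-s)+\ddot\eta_j\eta_j}{r_j(s)}+\frac{g_j(s)^2}{r_j(s)^3},\qquad g_j(s)=\dot\xi_j\eta_j-\dot\eta_j(\xi_j-s).$$
For $j\in I$, $g_j$ is a nonzero real polynomial of degree at most one.

Apply Proposition A.3 to $V'$, with $E=E_1$ and this $h$. By (B.4), the block of $\operatorname{val}z$ for $j\in I$ has the form
$$\frac{l_jq_j+g_j^2}{r_j^3},\qquad\deg l_j\le1.$$
The numerator is nonzero, because the real irreducible quadratic $q_j$ does not divide $g_j^2$. ∎

### B.4. Completion of the proof

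Take $I$ and $z$ from Lemma B.1, and put $m_I=\sum_{j\in I}\ell_j\ge1$. The matrix $\mathbf M(r^0,z)$ has a nonzero null vector $c$ over $\mathbb K$.

Split $c$ into one block $c_j$ for each $j\in I$ and a single block $c_0$ for all sources outside $I$. Discard the blocks that are empty or zero. For each remaining block, let $\gamma_j$ be the least valuation of an entry. Let $\tilde c_j\ne0$ be the complex vector of coefficients of $\tau^{\gamma_j}$. Put $u_0=0$.

For $j\in I$, the contribution of block $j$ to row $n$ is $z_{jn}$ times a complex linear form in $c_j$. The contribution of block $0$ is a complex linear form in $c_0$. In both cases the contribution has valuation exactly
$$u_j(s_n)+\gamma_j,$$
unless the linear form vanishes on $\tilde c_j$. We count the sensors where that happens.

* For $j\in I$, there are at most $4\ell_j$ of them, by (A1).
* For $j=0$, the linear form evaluates a field of weight at most $m-m_I$, at the wavenumber $k_0\notin\mathcal E_{m-1}$. There are at most $\Phi(m-m_I)$ of them.

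At every other sensor the contributions are nonzero and sum to zero. So $\min_j(u_j+\gamma_j)$ is attained at least twice there. By Lemmas 3.2 and 3.3, there are fewer than $\lambda_{28}(|I|+1)$ such sensors. Using (2.1) and $|I|\le m_I\le m$, we obtain
$$N\le\lambda_{28}(|I|+1)+4m_I+\Phi(m-m_I)\le m_I\beta(m)+(m-m_I)\beta(m)=\Phi(m).$$
This contradicts $N>\Phi(m)$ and proves Theorem 3.1. ∎

## Appendix C. Cluster limits

We prove Proposition 3.5. Write $\zeta=\xi+i\eta$, and let $\partial$ and $\bar\partial$ be the Wirtinger derivatives. The index $\nu$ is usually suppressed.

### C.1. Reduction to a planar equation

As a function of the source position, $G$ solves the axisymmetric Helmholtz equation
$$G_{\xi\xi}+G_{\eta\eta}+G_\eta/\eta+k^2G=0.$$
Hence $\psi_s(x):=\eta^{1/2}G(x,s)$ satisfies
$$(\nabla^2+\kappa)\psi_s=0\quad\text{on }\mathbb H,\qquad\kappa=k^2+\frac1{4\eta^2}.\tag{C.1}$$

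Choose a disc $D$ centered at $x_*$, with $\bar D\subset\mathbb H$, whose first Dirichlet eigenvalue exceeds $\max_{\bar D}\kappa$. The Dirichlet problem for $\nabla^2+\kappa$ on $D$ is then uniquely solvable. For large $\nu$, solve
$$(\nabla^2+\kappa)u=\sum_jc_j\eta_j^{-1/2}\delta_{x_j}\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.$$
By $W^{2,p}$ regularity, $u$ differs from $\frac1{2\pi}\sum_jc_j\eta_j^{-1/2}\log|\zeta-\zeta_j|$ by a function in $C^1(\bar D)$. Green's formula gives
$$\sum_jc_jG(x_j,s)=\oint_{\partial D}\psi_s\,\partial_{\mathbf n}u.\tag{C.2}$$

### C.2. Normalization and compactness

Put $\Pi(\zeta)=\prod_j(\zeta-\zeta_j)$ and
$$F_1=\Pi\,\partial u,\qquad F_2=\bar\Pi\,\bar\partial u,\qquad F_3=\Pi u.$$
These functions extend continuously to $\bar D$, and
$$F_1(\zeta_j)=\frac{c_j\eta_j^{-1/2}\,\Pi'(\zeta_j)}{4\pi}.$$
Thus $M_\nu:=\max_i\sup_D|F_i|$ is positive and satisfies (3.1). Dividing $c$ by $M_\nu$, we assume $M_\nu=1$.

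Multiplication by $\Pi$ or $\bar\Pi$ annihilates the point masses. In the sense of distributions,
$$\bar\partial F_1=-\tfrac\kappa4\,\Pi u,\qquad\partial F_2=-\tfrac\kappa4\,\bar\Pi u,\qquad\bar\partial F_3=\Pi\,\bar\partial u.$$
The right sides are uniformly bounded, since $|\bar\Pi u|=|F_3|$ and $|\Pi\,\bar\partial u|=|F_2|$. By the Cauchy–Pompeiu formula, the functions $F_i$ are equicontinuous near $x_*$.

On compact subsets of $\bar D\setminus\{x_*\}$, the functions $u$ are uniformly bounded solutions of (C.1) for large $\nu$, with zero values on $\partial D$. By elliptic regularity, a subsequence converges in $C^1$ on these sets to a solution $u_\infty$. Along a further subsequence the $F_i$ converge uniformly on all of $\bar D$. One of their continuous limits has supremum norm one, so $u_\infty\not\equiv0$.

Write $\rho=|x-x_*|$. The bounds on $F_1$ and $F_2$, followed by integration along radii, give
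$$|\nabla u_\infty|\le C\rho^{-\ell},\qquad|u_\infty|\le C\rho^{1-\ell}(1+|\log\rho|).\tag{C.3}$$

### C.3. Identification of the limit

For solutions $\psi\in C^\infty(\bar D)$ of (C.1), define
$$\Lambda(\psi)=\oint_{\partial D}\psi\,\partial_{\mathbf n}u_\infty.$$
By (C.2), the left side of (3.2) converges to $\Lambda(\psi_s)$.

The functional $\Lambda$ is nonzero. Indeed, every smooth function on $\partial D$ is the trace of a solution. If $\Lambda=0$, then $u_\infty$ has zero Cauchy data on $\partial D$. Holmgren's theorem and analyticity would then give $u_\infty\equiv0$.

For every small $\varepsilon>0$, Green's formula gives
$$\Lambda(\psi)=\oint_{\rho=\varepsilon}\big(\psi\,\partial_{\mathbf n}u_\infty-u_\infty\,\partial_{\mathbf n}\psi\big).$$
Suppose all derivatives of $\psi$ of order less than $\ell$ vanish at $x_*$. By (C.3) the integral is $O(\varepsilon|\log\varepsilon|)$, so $\Lambda(\psi)=0$. Thus $\Lambda$ depends only on those derivatives.

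The equation $4\partial\bar\partial\psi=-\kappa\psi$ eliminates the mixed derivatives. Therefore
$$\Lambda(\psi)=b_0\psi(x_*)+\sum_{a=1}^{\ell-1}\big(b_a\,\partial^a\psi(x_*)+b_{-a}\,\bar\partial^a\psi(x_*)\big),$$
with coefficients that are not all zero. By (A2), $\Lambda(\psi_s)=A(s)e^{ikr_{x_*}(s)}$ for some $A\in\mathcal A_\ell(x_*)$.

It remains to show that $A\neq0$. From $r^2=(s-\zeta)(s-\bar\zeta)$ we get
$$\partial r=-\frac r{2(s-\zeta)},\qquad\bar\partial r=-\frac r{2(s-\bar\zeta)}.$$
Continue analytically in $s$ along the vertical segment from $\xi_*$ towards $\zeta_*$. As $s\to\zeta_*$,
$$|\partial^a\psi_s(x_*)|\asymp|s-\zeta_*|^{-a-1/2},\qquad\bar\partial^a\psi_s(x_*)=O\big(|s-\zeta_*|^{-1/2}\big).$$
If $A=0$, these growth rates force $b_a=0$ for all $a\ge1$. Continuation towards $\bar\zeta_*$ forces $b_{-a}=0$ in the same way. Then $b_0=0$ as well, a contradiction. ∎

## Appendix D. Proofs of the recovery theorems

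### D.1. Proof of Theorem 2.1

Take $\mathcal E$ from Theorem 3.1. Both $1$ and $1/r_x$ belong to $\mathcal A_1(x)$. A dependence among $m$ steering vectors, or among $m$ phase-only vectors, is therefore a field of weight at most $m$ that vanishes at all $N$ sensors. This is impossible when $N>\Phi(m)$. Part 2 follows by applying part 1 to the difference of two scenes. ∎

### D.2. Proof of Theorem 2.2

Suppose no constant works for some $p\le m$. Then there is a sequence of configurations for which the left side of (2.2) equals one and the data tend to zero.

Pass to a subsequence along which all points converge, and group them into clusters by their limits. We may assume that each cluster's coefficient vector is either always zero or never zero. Discard the clusters of the first kind. Apply Proposition 3.5 to each remaining cluster $i$, obtaining numbers $M_{i,\nu}$ and a nonzero amplitude $A_i$ at its limit point $x_{*,i}$.

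Put $M_\nu=\max_iM_{i,\nu}$. Distances between different clusters are at most $\operatorname{diam}\mathcal K$, so (3.1) shows that $M_\nu$ is bounded below by a positive constant. Along a further subsequence, $M_{i,\nu}/M_\nu\to\theta_i$, with some $\theta_i=1$.

Divide the data by $M_\nu$ and use (3.2). The field
$$\sum_{i:\ \theta_i\ne0}\theta_iA_i(s)e^{ikr_{x_{*,i}}(s)}$$
has weight at most $m$ and vanishes at all $N>\Phi(m)$ sensors. This contradicts Theorem 3.1. ∎

### D.3. Proof of Corollary 2.3

Let $S$ and $\hat S$ be the supports of $\mu$ and $\hat\mu$. Let $C_0$ be the constant of Theorem 2.2 for $m=2L$, and take $C>3^{2L-1}C_0$.

If $x_j\notin\hat S$, the coefficient of $\mu-\hat\mu$ at $x_j$ has modulus at least $c_{\min}$. Applying (2.2) on $S\cup\hat S$ gives
$$c_{\min}\prod_{x\in(S\cup\hat S)\setminus\{x_j\}}|x-x_j|\le C_0\epsilon.\tag{D.1}$$
There are at most $2L-1$ factors. They cannot all be at least $\Delta/3$, by the assumption on $\epsilon$.

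Hence each of the $L$ disjoint discs $\{|x-x_j|<\Delta/3\}$ contains a point of $\hat S$; this is trivial when $x_j\in\hat S$. Since $|\hat S|\le L$, each disc contains exactly one such point $\hat x_j$, and there are no others. If $\hat x_j\neq x_j$, every other factor in (D.1) is at least $2\Delta/3$. This gives the stated error bound.

For sharpness, take points $x_0,\dots,x_{2L-1}$ with spacing $\Delta/2$ on a segment in $\mathcal K$. Give $x_j$ the amplitude $\binom{2L-1}{j}$. Let $\mu$ consist of the even-indexed sources and $\hat\mu$ of the odd-indexed ones. Both scenes have separation $\Delta$ and amplitudes at least one, and their supports are $\Delta/2$ apart.

The difference of their data is a finite difference of order $2L-1$ of the smooth function $\mathbf a_k$, so it is $O(\Delta^{2L-1})$. For any $\gamma<2L-1$ and small $\Delta$, noise of size $\Delta^\gamma$ therefore makes the two scenes indistinguishable. ∎
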